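# Which Spectrum Should Be Frozen? The Statistical Price of Spectrum-Preserving Training

Claude

*Autonomous unpublished manuscript*

## Abstract

POET trains a layer by rotating it on both sides, so its singular values are fixed before any data are seen. We ask how many samples this commitment costs, and whether one spectrum can serve all tasks. We answer both questions for two-layer ReLU networks with $d$-dimensional Gaussian inputs, trained to global optimality. With singular values $\sigma_i=i^{-\beta}$, POET matches the sample guarantee of unconstrained training with weight decay on all targets, up to a constant factor, if and only if $1/2<\beta<1$. Inside this window, freezing can be strictly better: some targets take $O(d^2)$ samples with POET and $\Omega(d^{1+2\beta})$ with weight decay. In wide layers, the four initializations of the original POET paper behave like $\beta=0$ and need $\Theta(d^2)$ samples even for a linear target. These results follow from a width-independent capacity formula, for which we prove a generalization bound and a matching memorization theorem.

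## 1 Introduction

POET, introduced by Qiu et al. [1], writes a weight matrix as $RW_0P$, keeps $W_0$ at its initial value, and learns the orthogonal matrices $R$ and $P$. It trains language models well and has since been scaled further [2]. Its defining property is that the singular values of a layer never move. Qiu et al. compare four initializations, find that the choice affects perplexity, and leave the best shape of the spectrum open.

For a known task, one could copy the spectrum of a good solution. The difficulty is that the spectrum must be chosen first, whereas ordinary training can grow a few large singular values for a simple target and many for a complicated one. *Can one spectrum, fixed in advance, learn every target from as few samples as a spectrum that is free to adapt?* Two effects stand in the way.

- **Slow decay.** Many comparable singular values can jointly memorize the training set. This can take a smaller output norm than representing a target with one relevant direction.
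- **Fast decay.** A target with many relevant directions must use the small singular values. Memorizing with the large ones can again be cheaper.

We show that there is room between these effects. Call the *price of freezing* the factor by which POET's sample requirement exceeds the guarantee of weight decay, in the worst case over targets. Table 1 gives it for all power laws.

| Spectrum $\sigma_i=i^{-\beta}$ | $0\le\beta<\frac12$ | $\beta=\frac12$ | $\frac12<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|---|---|
| Price of freezing | $d^{1-2\beta}$ | $\log d$ | $1$ | $\log^2 d$ | $d^{2\beta-2}$ |

*Table 1: Upper and lower bounds match up to constants for $\beta\le1$, and up to $d^{o(1)}$ for $\beta>1$.*

Our contributions are:

- We identify the capacity of a layer with prescribed singular values. It is a log-determinant plus a squared nuclear norm (Theorems 1 and 2).
- We bound the price of every spectrum, and prove the bound tight up to $d^{o(1)}$ for every spectrum without abrupt drops (Theorem 3).
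- We show that a spectrum in the window $1/2<\beta<1$ can beat weight decay by a polynomial factor (Theorem 4).

## 2 From Spectrum Preservation to Spectrum Design

Let $x\sim\mathcal N(0,I_d)$, $y\in\{\pm1\}$ and $f^*(x)=\mathbb E[y\mid x]$. We observe $N$ independent samples. A network with neurons $W=(w_1,\dots,w_n)\in\mathbb R^{d\times n}$ computes
$$f_{a,W}(x)=\sum_{j=1}^n a_j\,(w_j\cdot x)_+ .$$
Write $\bar f$ for $f$ clipped to $[-1,1]$. The training loss and the error are
$$\hat L(f)=\frac1N\sum_{i=1}^N(\bar f(x_i)-y_i)^2,\qquad \mathcal E(f)=\mathbb E(\bar f(x)-f^*(x))^2 .$$
A task is *generated by* $g$ if $f^*=\bar g$. It is *reducible* if $f^*$ depends only on the projection of $x$ onto a subspace of dimension at most $d/2$.

**The two learners.** Let $W_0$ have singular values $\sigma=(\sigma_1\ge\dots\ge\sigma_d>0)$. For $\rho>0$, a *solution* is any global minimizer of
$$\begin{aligned}
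\text{POET:}&\quad \hat L(f_{a,RW_0P})+\rho|a|^2 &&\text{over } a,\ R\in O(d),\ P\in O(n),\\
\text{weight decay:}&\quad \hat L(f_{a,W})+\rho(|a|^2+\|W\|_F^2) &&\text{over } a,\ W .
\end{aligned}$$

**The benchmark.** The Barron norm $\|g\|_{\mathcal B}$ is the least total variation of a signed measure $\mu$ on the unit sphere with $g(x)=\int(w\cdot x)_+\,d\mu(w)$. If $\|g\|_{\mathcal B}\le B$, standard bounds [3, 4] show that weight decay learns the task generated by $g$ to error $O(\varepsilon)$ from $O(dB^2/\varepsilon^2)$ samples.

**The function class.** For a nonincreasing positive sequence $\tau$, let $\mathcal F(\tau)$ be the set of networks, of any width, with
$$|a|\,\sigma_i(W)\le\tau_i\qquad(1\le i\le d).$$
POET networks with $|a|\le A$ lie in $\mathcal F(A\sigma)$. The converse costs $d$ neurons.

**Lemma 1.** *A network in $\mathcal F(A\sigma)$ with at most $n-d$ neurons equals $f_{a,RW_0P}$ for some $R,P$ and $|a|\le A$.*

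*Proof.* Rescale so that $|a|=A$, and let $u_i$ be the left singular vectors of $W$. Append the neurons $(\sigma_i^2-\sigma_i(W)^2)^{1/2}u_i$ with zero output weights, and pad with zero neurons. The new matrix has the singular values of $W_0$. ∎

Throughout, $c$ and $C$ are positive constants. They depend only on the parameters $\beta,\gamma,\delta,\kappa$ of the statement at hand.

## 3 Spectral Capacity and the Price of Freezing

### 3.1 General Framework

Define the *spectral capacity*
$$\mathrm{Cap}(\tau)=d\sum_{i=1}^d\log(1+\tau_i^2)+\Big(\sum_{i=1}^d\tau_i\Big)^2 .$$
Let $\mathrm{Cap}_\delta$ be the same expression with both sums restricted to $i\ge d^\delta$. By concavity, both satisfy
$$\mathrm{Cap}(t\tau)\le t^2\,\mathrm{Cap}(\tau)\quad(t\ge1),\qquad \mathrm{Cap}(t\tau)\ge t^2\,\mathrm{Cap}(\tau)\quad(t\le1).\tag{1}$$

**Theorem 1 (Generalization).** *Let $A>0$, $\varepsilon,\eta\in(0,1]$ and $N\ge d$. Suppose that*
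$$N\varepsilon\ge \mathrm{Cap}(A\sigma/\sqrt\varepsilon)+\log(4/\eta).$$
*Fix any task and any $g\in\mathcal F(A\sigma)$ with at most $n-d$ neurons. With probability at least $1-\eta$, every POET solution $\hat f$ with $\rho=\varepsilon/A^2$ satisfies $\mathcal E(\hat f)\le4\mathcal E(g)+C\varepsilon$.*

The proof is in Appendix B. The two terms of the capacity correspond to the two rotations. The log-determinant counts the distinguishable choices of $R$. Once $R$ is fixed, the nuclear norm controls what $P$ can do by mixing neurons.

For the converse, call $\tau$ *$\kappa$-regular*, where $\kappa\ge1$, if $\tau_i\le\kappa(j/i)^\kappa\tau_j$ for all $i\le j$. Power laws and spectra with bounded condition number are regular.

**Theorem 2 (Memorization).** *Fix $\kappa\ge1$ and $\delta\in(0,1/2)$, and let $d$ be large. Let $\tau$ be $\kappa$-regular with $d^{1+\delta}\le\mathrm{Cap}_\delta(\tau)\le d^{1/\delta}$. Draw $N\le\mathrm{Cap}_\delta(\tau)$ samples from a reducible task. With probability at least $0.99$, some $f\in\mathcal F(C\tau)$ satisfies $y_if(x_i)\ge1$ for all $i$. It has at most $d^C$ neurons, and at most $Cd\log^3d$ if $\tau_1\le1$.*

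The proof is in Appendix C. It corrects the residual repeatedly. Each correction uses a fresh block of input coordinates and has singular values shaped like $\tau$.

### 3.2 The Price of a Spectrum

To use $k$ directions at unit strength, a network needs $|a|\approx1/\sigma_k$. POET then has capacity $\mathrm{Cap}(\sigma/\sigma_k)$, while the directions themselves have only $dk$ parameters. This suggests the definition
$$\Pi(\sigma)=\max_{1\le k\le d}\frac{\mathrm{Cap}(\sigma/\sigma_k)}{dk}.$$

**Theorem 3 (Price of freezing).**

*(a) Take any spectrum, any task and any $g$ with $\|g\|_{\mathcal B}\le B$, where $B\ge1$. Let $\varepsilon\in(0,1]$, $n\ge d+2B^2/\varepsilon$ and*
$$N\ge C\,\Pi(\sigma)\,dB^2/\varepsilon^2 .$$
*For a value of $\rho$ depending only on $\sigma,B,\varepsilon$, with probability at least $0.99$ every POET solution has error at most $C(\mathcal E(g)+\varepsilon)$.*

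*(b) There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $\kappa$ and $\gamma\in(0,1)$. Let $d$ be large, $\sigma$ be $\kappa$-regular and $n\ge d^C$. Then there are $B\ge1$ and a task generated by a function of Barron norm at most $B$ such that, whenever*
$$N\le d^{-\gamma}\,\Pi(\sigma)\,dB^2,$$
*with probability at least $0.99$ every POET solution, for every $\rho>0$, has error above $\varepsilon_0$.*

*(c) If $\sigma_i=i^{-\beta}$ with $0\le\beta\le1$, the factor $d^{-\gamma}$ in (b) can be replaced by a constant $c>0$.*

The proof is in Appendix D. For a regular spectrum, the average of $\log(1+\sigma_i^2/\sigma_k^2)$ over $i\le k$ is of constant order. Hence
$$\Pi(\sigma)\asymp\max_k\left[1+\frac{\sum_{i>k}\sigma_i^2}{k\sigma_k^2}+\frac{(\sum_i\sigma_i)^2}{dk\sigma_k^2}\right].\tag{2}$$
Substituting $\sigma_i=i^{-\beta}$ gives Table 1. The middle term is bounded uniformly in $k$ and $d$ exactly when $\beta>1/2$. For such $\beta$, the last term is largest at $k=d$, and it is bounded exactly when $\beta<1$.

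### 3.3 Initialization Schemes

Qiu et al. consider the standard, Xavier, normalized Gaussian and uniform-spectrum initializations. For $n\ge Cd$, all four have $\sigma_1\le2\sigma_d$ with high probability [16, Theorem 4.6.1]. Their price is therefore of order $d$. The loss is not confined to special targets.

**Corollary 1.** *Fix $v\in(0,1]$. Let $d$ be large, $\sigma_1\le2\sigma_d$ and $n\ge Cd\log^3d$. Take any reducible task with $\operatorname{Var}f^*\ge v$, and let $N\le cvd^2$. With probability at least $0.99$, every POET solution, for every $\rho>0$, has error at least $v/4$.*

For the task generated by $g(x)=x_1$, these initializations need $\Theta(d^2)$ samples to reach a small fixed error. Weight decay needs $O(d)$.

**Power-law initialization.** Draw a Gaussian matrix and replace its singular values by $i^{-\beta}$, for example with $\beta=3/4$. The rest of POET is unchanged. This removes the factor $d$, and it allows a comparison with weight decay on individual tasks.

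**Theorem 4 (Comparison with weight decay).** *Let $\sigma_i=i^{-\beta}$ with $1/2<\beta<1$. Fix $\delta\in(0,1/2)$, and let $d$ be large, $\varepsilon\in(0,1]$ and $n\ge d^C/\varepsilon$.*

*(a) Take a reducible task and $d^{1+\delta}\le N\le d^{1/\delta}$. Suppose that, with probability at least $1/2$, some weight decay solution on $N$ samples has error at most $\varepsilon$. Then POET, with a suitable $\rho$, reaches error $C\varepsilon$ from $CN/\varepsilon^2$ samples with probability at least $0.99$.*

*(b) There is a task on which POET, with a suitable $\rho$, reaches error $C\varepsilon$ from $Cd^2/\varepsilon^2$ samples, while every weight decay solution on $N\le cd^{1+2\beta}$ samples has error above $\varepsilon_0$, for every $\rho>0$. Each statement holds with probability at least $0.99$.*

Both results are proved in Appendix D.

## 4 Discussions and Insights

**Connection to norm-based bounds.** The usual capacity bound for $\mathcal F(\tau)$ is $d\sum_i\tau_i^2$ [3], and $\mathrm{Cap}(\tau)$ is never more than twice this. For $\tau_i=(k/i)^\beta$ with $\beta$ in the window, the usual bound is $dk^{2\beta}$, while the capacity is $dk$. A better estimate of the Rademacher complexity of $\mathcal F(\tau)$ could not close this gap, because the class contains all linear functions of norm $\tau_1/2$. Our proof first splits the class according to its leading singular vectors.

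**Inductive bias.** Qiu et al. suggest that POET has an inductive bias that ordinary training lacks. Our results exhibit one, and show that the spectrum decides whether it helps. A flat spectrum prefers memorization to a linear function until $N\asymp d^2$. A spectrum in the window makes a complicated function of a few directions cheap, which gives the gain $d^{2\beta-1}$ in Theorem 4(b).

**Scope.** The results concern global minimizers, one hidden layer and Gaussian inputs, and the lower bounds need wide layers. They do not address optimization speed, and they do not rank the four original initializations against each other. A power-law spectrum has condition number $d^\beta$, which may affect training in deep networks. We report no experiments.

## 5 Related Work and Concluding Remarks

**Related work.** Qiu et al. motivate POET by spectrally normalized bounds [5]. Vardi, Shamir and Srebro [6] show that the spectral norm alone gives no size-independent guarantee. The closest upper bounds exploit decaying singular values [7] or Schatten quasi-norms [8]. They cover deep networks but depend on the width. We take from them the idea of treating large and small singular values separately. Parkinson, Ongie and Willett [9] show that Schatten penalties favor functions of few directions, and Martin and Mahoney [10] observe power-law spectra in trained networks. In these four works the spectrum is learned from the data.

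Ardeshir, Hsu and Sanford [11] prove that norm minimization can fail because memorizing is cheaper than representing the target. Our lower bounds use this principle. Bubeck, Eldan, Lee and Mikulincer [12] memorize approximately with nearly optimal total weight, and Bubeck, Li and Nagaraj [13] study memorization with a small Lipschitz constant. Theorem 2 borrows from [12] the repeated fitting of residuals by data-dependent neurons, but controls every singular value. Using fresh blocks of coordinates goes back to Kim and Roche [14].

**Concluding remarks.** In the model studied here, freezing the spectrum need not cost more than a constant factor in samples, and it can save a polynomial factor. The power laws with constant price are exactly those whose squares are summable and which decay more slowly than $1/i$. Whether gradient-based POET finds these solutions, and how the window changes with depth, remain open.

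# Appendix

## A Standard Tools

Let $\xi_i$ be independent random signs, and put $\mathfrak R(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1N\sum_i\xi_ig(x_i,y_i)$. For matrices, $\|\cdot\|$ is the operator norm. Besides the Bernstein, bounded-differences and contraction inequalities, we use the following facts.

- **(F1)** Suppose that every $\ell\in\mathcal L$ has $|\ell|\le4$ and $\mathbb E\ell^2\le16\,\mathbb E\ell$. With probability at least $1-e^{-t}$, all $\ell\in\mathcal L$ satisfy $\mathbb E\ell\le\frac2N\sum_i\ell(x_i,y_i)+C(\mathfrak R(\mathcal L)+t/N)$. This is [15, Theorem 3.3] with a constant sub-root function.
- **(F2)** For a class of sets of VC dimension at most $D$, where $D\ge1$, and for fixed points $x_i$ and $b\in\mathbb R^N$, we have $\mathbb E\sup_H|\sum_i\xi_ib_i1_H(x_i)|\le C\sqrt D\,|b|$. This is Dudley's inequality with the VC covering bound for the measure with weights $b_i^2/|b|^2$ [16, Chapter 8].
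- **(F3)** If $X$ is a standard Gaussian matrix with $b$ rows and $H$ is fixed, then $\mathbb E\|XH\|^2\le C(\|H\|_F^2+b\|H\|^2)$. This follows from Chevet's inequality and Gaussian concentration [16].
- **(F4)** For independent positive semidefinite $D\times D$ matrices $M_l$ of norm at most $L$, we have $\mathbb E\|\sum M_l\|\le2\|\sum\mathbb EM_l\|+L\log D$ [17, Theorem 5.1.1].
- **(F5)** A polynomial $F$ of degree $m$ in independent signs has $\|F\|_{L^p}\le(p-1)^{m/2}\|F\|_{L^2}$ for $p\ge2$ [18, Chapter 9].
- **(F6)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. This is the Gaussian Poincaré inequality.

## B Proof of Theorem 1

For a subspace $S$ with orthogonal projection $\operatorname{proj}_S$, let
$$Z_S=\sup_{u\in S}\Big|\sum_i\xi_i1\{u\cdot x_i>0\}\operatorname{proj}_Sx_i\Big| .$$

**Lemma 2.** *If $N\ge d$, then $\mathbb EZ_S\le C\sqrt{N\dim S}$. If the columns of $W$ and $W'$ lie in $S$ and $|a|\le1$, then*
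$$\Big|\sum_i\xi_i\big(f_{a,W'}(x_i)-f_{a,W}(x_i)\big)\Big|\le Z_S\|W'-W\|_F .$$

*Proof.* For the second claim, apply
$$(w'\cdot x)_+-(w\cdot x)_+=\int_0^11\{(w+t(w'-w))\cdot x>0\}\,(w'-w)\cdot x\,dt$$
to each neuron, and use Cauchy–Schwarz.

For the first claim, let $D=\dim S$ and condition on the data matrix $X$. For a unit vector $v\in S$, put $Z_v=\sup_{u\in S}\sum_i\xi_i1\{u\cdot x_i>0\}\,v\cdot x_i$. By (F2) its mean is at most $C\sqrt D\|X\|$. By bounded differences it is sub-Gaussian about its mean with parameter $\|X\|$. We have $Z_S\le2\max_vZ_v$ over a $1/2$-net of size at most $5^D$. Thus $\mathbb E_\xi Z_S\le C\sqrt D\|X\|$. Finally, $\mathbb E\|X\|\le C\sqrt N$ by (F3). ∎

Put $\tau=A\sigma$, and let $r$ be the number of indices with $\tau_i>\sqrt\varepsilon$.

**Step 1: Splitting the class.** For each $i\le r$, fix a $(\sqrt\varepsilon/\tau_i)$-net of the unit sphere of size at most $(3\tau_i/\sqrt\varepsilon)^d$. Write a member of $\mathcal F(\tau)$ with $|a|=1$ and singular value decomposition $W=\sum_is_iu_iv_i^\top$, so that $s_i\le\tau_i$. Assign it to the *cell* indexed by the net points $\tilde u_1,\dots,\tilde u_r$ nearest to $u_1,\dots,u_r$. Since $\log(3t)\le2\log(1+t^2)$ for $t\ge1$, there are at most $e^{2N\varepsilon}$ cells.

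**Step 2: The complexity of a cell.** Put
$$W^{(t)}=\sum_{i\le r,\ i<2^t}s_i\tilde u_iv_i^\top .$$
Then $W^{(0)}=0$. The columns of $W^{(t)}$ and $W^{(t+1)}$ lie in a subspace of dimension at most $2^{t+1}$ that depends only on the cell. The $v_i$ are orthonormal, so for $2^t\le r$,
$$\|W^{(t+1)}-W^{(t)}\|_F\le2^{t/2}\tau_{2^t},\qquad\text{and}\qquad\|W-W^{(\infty)}\|_F^2\le\sum_i\min(\tau_i^2,\varepsilon).$$
Apply Lemma 2 to each difference, with $S=\mathbb R^d$ for the last one. Since $\sum_t2^t\tau_{2^t}\le2\sum_i\tau_i$, every cell $\mathcal C$ satisfies
$$\mathfrak R(\mathcal C)\le\frac C{\sqrt N}\left[\sum_i\tau_i+\Big(d\sum_i\min(\tau_i^2,\varepsilon)\Big)^{1/2}\right]\le C\sqrt{\frac{\varepsilon\,\mathrm{Cap}(\tau/\sqrt\varepsilon)}N}\le C\varepsilon .$$

**Step 3: A uniform bound.** Let $\ell_f=(\bar f-y)^2-(f^*-y)^2$, and let $\hat{\mathcal E}(f)$ be its sample mean. Its expectation is $\mathcal E(f)$. It satisfies the hypotheses of (F1), and it is $4$-Lipschitz in $f(x)$.

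Apply contraction and (F1) to each dilated cell $2^l\mathcal C$, $l\ge0$, with $t=3N\varepsilon+l$. Since $N\varepsilon\ge1$, a union bound shows that with probability at least $1-2e^{-N\varepsilon}$,
$$\mathcal E(f)\le2\hat{\mathcal E}(f)+C\varepsilon(1+\nu)\qquad\text{for all }\nu\ge0\text{ and }f\in\nu\mathcal F(\tau).$$
By Bernstein's inequality, $\hat{\mathcal E}(g)\le2\mathcal E(g)+C\varepsilon$ with probability at least $1-e^{-N\varepsilon}$. The total failure probability is below $\eta$.

**Step 4: Optimality.** Let $\hat f$ be a solution with output weights $\hat a$, and put $\nu=|\hat a|/A$. By Lemma 1, $g$ is a competitor, so $\hat{\mathcal E}(\hat f)+\varepsilon\nu^2\le\hat{\mathcal E}(g)+\varepsilon$. Therefore
$$\mathcal E(\hat f)\le4\mathcal E(g)+C\varepsilon(1+\nu)-2\varepsilon\nu^2\le4\mathcal E(g)+C'\varepsilon .\qquad\blacksquare$$

## C Proof of Theorem 2

By adding samples, we may assume $N=\lceil\mathrm{Cap}_\delta(\tau)\rceil$. Fix an even integer $p$ and an integer $m\ge5$ with $m\equiv1\pmod4$, both depending only on $\delta$, such that
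$$N^{1-2/p}\ge d^{1+\delta/2},\qquad d^{\delta(m-1)/2}\ge N.\tag{3}$$
For $r\in\mathbb R^N$, write $\|r\|_p=(\frac1N\sum_ir_i^p)^{1/p}$.

### C.1 A Building Block

For $z\in\mathbb R^m$ and $u\in\mathbb R$, define $\chi(z)=\prod_k\operatorname{sgn}z_k$ and
$$\phi(z,u)=2^{-m}\sum_{e\in\{\pm1\}^m}e_1\cdots e_m\,|u+e\cdot z| .$$
The identity $|t|=\frac2\pi\int_0^\infty(1-\cos\zeta t)\zeta^{-2}d\zeta$ gives
$$\phi(z,u)=\frac2\pi\int_0^\infty\sin(\zeta u)\prod_k\sin(\zeta z_k)\,\frac{d\zeta}{\zeta^2}.$$
Thus $\phi$ is odd in each variable. It is $1$-Lipschitz in $u$, so $|\phi(z,u)|\le|u|$.

Let $z$ and a scalar $Z$ be independent standard Gaussians. The function
$$D(\zeta)=\mathbb E\sin(\zeta|Z|)=\sqrt{2/\pi}\;e^{-\zeta^2/2}\int_0^\zeta e^{t^2/2}dt$$
satisfies $0<D(\zeta)\le C\min(\zeta,1/\zeta)$ for $\zeta>0$. Fubini's theorem and $|\sin t-t|\le t^2$ give, uniformly in $\alpha\ge0$,
$$\mathbb E\,\phi(z,\alpha Z+\Delta\chi(z))=\frac2\pi\int_0^\infty\sin(\zeta\Delta)\,e^{-\alpha^2\zeta^2/2}D(\zeta)^m\frac{d\zeta}{\zeta^2}=\psi(\alpha)\Delta+O(\Delta^2).\tag{4}$$
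Here $\psi(\alpha)=\frac2\pi\int_0^\infty e^{-\alpha^2\zeta^2/2}D(\zeta)^m\zeta^{-1}d\zeta$ is finite, positive and decreasing.

### C.2 One Correction Step

Let $b\le d$. A *design* has three parts:

- a family $\Omega$ of distinct $m$-element subsets of $\{1,\dots,b\}$;
- a nonnegative diagonal $b\times b$ matrix $\Gamma$ with $\|\Gamma\|_F=1$, so that $T=\operatorname{Tr}\Gamma\in[1,\sqrt d]$;
- a probability vector $\mu$ on $\Omega$ with $\max_\omega\mu_\omega\le T^2/N$.

Fix $r$ with $\|r\|_p=1$. Let $x_i=(x_i',x_i'')$ be independent standard Gaussians in $\mathbb R^b\times\mathbb R^b$, and write $x'_\omega$ for the coordinates of $x'$ in $\omega$. Define
$$Y_\omega=\frac1{\sqrt N}\sum_{l=1}^Nr_l\,\chi(x'_{l,\omega})\,x_l'',\qquad G(x)=\frac{\sqrt N}T\sum_\omega\mu_\omega\,\phi\big(x'_\omega,\ \Gamma Y_\omega\cdot x''\big).$$
Let $Y$ have columns $Y_\omega$, and let $I_\omega$ be the coordinate projection onto $\omega$.

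**Lemma 3.**

*(i) There are constants $\theta,\lambda\in(0,1)$ such that $\mathbb E\|(r_i-\theta G(x_i))_i\|_p\le\lambda$.*

*(ii) $G$ is a network with $2^{m+1}|\Omega|$ neurons, $|a|=1$ and*
$$WW^\top=\frac{4N}{T^2}\Big[\Big(\sum_\omega\mu_\omega I_\omega\Big)\oplus\big(\Gamma Y\operatorname{diag}(\mu)Y^\top\Gamma\big)\Big].$$

*(iii) Every probability vector $\nu$ on $\Omega$ satisfies $\mathbb E\|Y\operatorname{diag}(\nu)^{1/2}\|^2\le C(1+b\max_\omega\nu_\omega)$.*

*Proof.* (i) Separate the term $l=i$ in $Y_\omega$:
$$\Gamma Y_\omega\cdot x_i''=u_{i\omega}+\Delta_i\,\chi(x'_{i,\omega}),\qquad\Delta_i=\frac{r_iTQ_i}{\sqrt N},\qquad Q_i=\frac{x_i''\cdot\Gamma x_i''}T .$$
The variables $u_{i\omega}$ do not involve $x_i'$. Given $x_i$, each is a centered Gaussian with variance
$$\alpha_i^2=|\Gamma x_i''|^2\sum_{l\ne i}r_l^2/N\le|\Gamma x_i''|^2 .$$
Both $Q_i$ and $|\Gamma x_i''|^2$ are convex combinations of squared standard Gaussians. So they have mean $1$, second moment at most $3$, and bounded moments of each fixed order.

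*The mean.* We have $|r_i|\le N^{1/p}$. By (4) and (3),
$$\big|\mathbb EG(x_i)-r_i\,\mathbb E[\psi(\alpha_i)Q_i]\big|\le Cr_i^2T/\sqrt N\le C|r_i|d^{-\delta/4}.$$
Since $\Pr(\alpha_i>4)\le1/16$, Cauchy–Schwarz gives $\mathbb E[\psi(\alpha_i)Q_i]\ge\psi(4)(1-\sqrt3/4)$. For large $d$, it follows that
$$r_i\,\mathbb EG(x_i)\ge cr_i^2.\tag{5}$$

*The moments.* Put $G_i^0=\frac{\sqrt N}T\sum_\omega\mu_\omega\phi(x'_{i,\omega},u_{i\omega})$. Then $|G(x_i)-G_i^0|\le|r_i|Q_i$. Condition on everything except the signs of the coordinates of $x_i'$. By oddness, $G_i^0$ is a polynomial of degree $m$ in these signs. Each $\omega$ contributes a different monomial, with coefficient at most $\frac{\sqrt N}T\mu_\omega|u_{i\omega}|$ in absolute value. By (F5) and Minkowski's inequality,
$$\|G_i^0\|_{L^p}^2\le C\frac N{T^2}\sum_\omega\mu_\omega^2\|u_{i\omega}\|_{L^p}^2\le C .$$
Hence $\mathbb EG(x_i)^p\le C(1+r_i^p)$.

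For $0<\theta\le1$ and real $t,G$, we have $(t-\theta G)^p\le t^p-p\theta t^{p-1}G+C\theta^2(t^p+G^p)$. Average over $i$ and use (5). This bounds the expected $p$-th power of the norm in (i) by $1-cp\theta+C\theta^2$. A small constant $\theta$ and Jensen's inequality prove (i).

(ii) Use $|t|=t_++(-t)_+$. For each $\omega$ and $e$, take the two neurons
$$\pm\frac{\sqrt{N\mu_\omega}}T\,2^{-(m-1)/2}\,(e,\Gamma Y_\omega),$$
with $e$ placed on the coordinates $\omega$. Give both the output weight $e_1\cdots e_m\sqrt{\mu_\omega}\,2^{-(m+1)/2}$. The cross terms in $WW^\top$ cancel on summing over $e$.

(iii) The matrix equals $X''H$, where $X''$ has columns $x_l''$ and $H_{l\omega}=r_l\chi(x'_{l,\omega})\sqrt{\nu_\omega/N}$. We have $\|H\|_F\le1$ and $\mathbb EH^\top H\preceq\operatorname{diag}(\nu)$. The rows of $H$ are independent, and by (3) their squared lengths are at most $d^{-1-\delta/2}$. Since $|\Omega|\le d^m$, (F4) gives $\mathbb E\|H\|^2\le2\max_\omega\nu_\omega+1/d$ for large $d$. Now apply (F3) conditionally on $H$. ∎

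### C.3 Matching the Design to the Spectrum

**Lemma 4.** *Let $8\le q\le\log^3d$ and $b=\lfloor d/q\rfloor$. There is a design for which $G\in\mathcal F(\Lambda\tau)$, with a random $\Lambda$ satisfying $\mathbb E\Lambda\le Cq^C$. It has $|\Omega|\le Nd$, and $|\Omega|\le Cqd$ if $\tau_1\le1$.*

*Proof.* Let $J$ be the set of powers of two in $(d^\delta/2,d]$, and put
$$S=\sum_{j\in J}j\min(1,\tau_j^2),\qquad L=\sum_{j\in J}j\tau_j .$$
These dominate the sums of $\min(1,\tau_i^2)$ and of $\tau_i$ over $i\ge d^\delta$. We first check that
$$N\le C\max(dS,L^2).\tag{6}$$
If $\tau_d>1$, then $L\ge d/2$, and (6) follows from $\log(1+t^2)\le t$. Otherwise let $k$ be the first index with $\tau_k\le1$. For $i<k$, regularity gives $\log(1+\tau_i^2)\le C+C\log(k/i)$, which has bounded average over $d^\delta\le i<k$. For $i\ge k$, use $\log(1+\tau_i^2)\le\tau_i^2$. So the sum of logarithms is at most $CS$, which proves (6).

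*The family.* For $j\in J$, let $j'=\lfloor j/(2mq)\rfloor$. For large $d$, we have $j'\ge\max(j/(4mq),d^{\delta/2})$ and $m\sum_jj'\le b$. Reserve for each $j$ its own $m$ groups of $j'$ coordinates. A choice of one coordinate from each group is an element of $\mathbb Z_{j'}^m$.

Let $\Omega_j$ be a union of $K$ cosets of the diagonal subgroup. By (3), this is possible for every $K\le N$. Then $|\Omega_j|=Kj'$, and each reserved coordinate lies in exactly $K$ sets. Let $\Omega=\bigcup_j\Omega_j$, so that $|\Omega|\le Kb$. Spread a weight $\pi_j$ uniformly over $\Omega_j$. The nonzero eigenvalues of $\sum_\omega\mu_\omega I_\omega$ are then the numbers $\pi_j/j'$, each repeated $mj'\le j$ times.

*Case 1: $L^2\le2dS$.* By Cauchy–Schwarz, this case always holds when $\tau_1\le1$. Take $\Gamma=b^{-1/2}I$ and $\pi_j=j\min(1,\tau_j^2)/S$. Then $T^2=b$, and (6) gives
$$\frac N{T^2}\frac{\pi_j}{j'}\le C_1q^2\min(1,\tau_j^2).$$
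Take $K=\lceil C_1q^2\rceil$. For $\omega\in\Omega_j$ we get $N\mu_\omega/T^2\le\min(1,\tau_j^2)$, so this is a design. After sorting, the singular values of $W$ from the second block of Lemma 3(ii) are bounded by the numbers $2b^{-1/2}\|Y\|\tau_j$, each repeated $Kj'$ times. Lemma 3(iii) with uniform $\nu$ gives $\mathbb E\|Y\|^2\le CKb$.

*Case 2: $L^2>2dS$.* Take $\pi_j$ proportional to $j\tau_j^2$, and $K=N$. Put $U^2=\sum_jj'\tau_j^2$. For each $j$, give $\Gamma$ the diagonal entry $\tau_j/U$, repeated $j'$ times, and set the other entries to zero. This is a design because $\mu_\omega\le1/N$.

We have $T\ge L/(4mqU)$, so $N/T^2\le Cq^2U^2$ by (6). Consequently
$$\frac N{T^2}\frac{\pi_j}{j'}\le Cq^3\tau_j^2 .$$
After sorting, the singular values from the second block are bounded by the numbers $Cq\|Y\operatorname{diag}(\mu)^{1/2}\|\tau_j$, each repeated $j'$ times. This operator norm has bounded expectation by Lemma 3(iii).

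*Conclusion.* In both cases, the nonzero singular values of $W$ are bounded by a list in which $\Lambda_0\tau_j$ occurs at most $Mj$ times for each $j\in J$. Here $\mathbb E\Lambda_0\le Cq^2$, and $M$ is deterministic with $1\le M\le Cq^2$. The indices $j<i/(2M)$ contribute fewer than $i$ entries. All other indices have $\tau_j\le\kappa(2M)^\kappa\tau_i$. So $\sigma_i(W)\le\kappa(2M)^\kappa\Lambda_0\tau_i$. ∎

### C.4 Iteration

The task is reducible. After a rotation, at least $d/2$ input coordinates are therefore independent of the labels. Let $s_*=\lceil C_2\log d\rceil$. For $s\le s_*$, put $q_s=8s^2$ and allot $2\lfloor d/q_s\rfloor$ of these coordinates to step $s$. The blocks can be disjoint because $\sum_s2/q_s<1/2$.

Start from $r^{(0)}=y$. At step $s$, build $G_s$ from the normalized residual $r^{(s-1)}/\|r^{(s-1)}\|_p$, using the design of Lemma 4 on block $s$. Set
$$F_s=\theta\|r^{(s-1)}\|_p\,G_s,\qquad r_i^{(s)}=r_i^{(s-1)}-F_s(x_i).$$
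If the residual vanishes, we stop. Block $s$ is independent of $r^{(s-1)}$, so Lemmas 3 and 4 apply conditionally. They give
$$\mathbb E\|r^{(s)}\|_p\le\lambda^s,\qquad F_s\in\mathcal F(A_s\tau)\ \text{ with }\ \mathbb EA_s\le Cs^C\lambda^s .$$
Choose $C_2$ so that $N^{1/p}\lambda^{s_*}\le10^{-3}$. With probability at least $0.998$, all final residuals are at most $1/2$ in absolute value. Then $f=2\sum_sF_s$ satisfies $y_if(x_i)\ge1$ for all $i$.

It remains to bound the spectrum. Rescale $F_s$ to have squared output norm $1/(2s^2)$. The sum of the $F_s$ then has $|a|\le1$ and a block-diagonal weight matrix. Put
$$A=\sum_s\kappa(2s^2)^{\kappa+1/2}A_s .$$
By regularity, every singular value of block $s$ with index at least $i/(2s^2)$ is at most $A\tau_i$. The number of singular values above $A\tau_i$ is therefore at most $\sum_si/(2s^2)<i$. Hence $f\in\mathcal F(2A\tau)$. Since $\mathbb EA\le C$, Markov's inequality bounds $A$ by a constant with probability at least $0.995$. The bounds on the width follow by summing $2^{m+1}|\Omega|$ over the steps. ∎

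## D Proofs of Theorem 3, Corollary 1 and Theorem 4

### D.1 Two Families of Targets

Let $(\varrho,\vartheta)$ be polar coordinates for $(x_1,x_2)$. For integers $1\le k\le d/8$ and $p\ge1$, define
$$g_k(x)=|(x_1,\dots,x_{2k})|-|(x_{2k+1},\dots,x_{4k})|,\qquad h_p(x)=\varrho\cos(2p\vartheta).$$
Both generate reducible tasks.

**Lemma 5.** *We have $\|g_k\|_{\mathcal B}\le8\sqrt k$ and $\|h_p\|_{\mathcal B}\le8p^2$, the latter using only neurons in the $(x_1,x_2)$-plane. There are absolute constants $\varepsilon_0,c_0>0$ such that a network with error at most $\varepsilon_0$ satisfies*

*(i) $|a|\,\sigma_k(W)\ge c_0$, on the task generated by $g_k$;*

*(ii) $|a|\,\|W\|_F\ge c_0p^2$, on the task generated by $h_p$.*

*Proof.* For $w$ uniform on the unit sphere of $\mathbb R^{2k}$, we have $|z|=2\,\mathbb E(w\cdot z)_+/\mathbb E|w_1|$ and $\mathbb E|w_1|\ge(\pi k)^{-1/2}$. This bounds the norm of $g_k$. The bound for $h_p$ follows from
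$$\int_0^{2\pi}\cos(2pt)\,(\cos(\vartheta-t))_+\,dt=\frac{2(-1)^{p+1}}{4p^2-1}\cos(2p\vartheta).$$

(i) Inside the first $2k$ coordinates, choose a $k$-dimensional subspace $E$ orthogonal to the top $k-1$ left singular vectors of $W$. Along $E$, the network $f$ is $|a|\sigma_k(W)$-Lipschitz. Let $\tilde x$ be $x$ with its $E$-component resampled, and put
$$v_k=\mathbb E(\bar g_k(x)-\bar g_k(\tilde x))^2 .$$
This number is positive, and by rotation invariance it does not depend on $E$. By the central limit theorem, $(g_k(x),g_k(\tilde x))$ converges in law as $k\to\infty$ to a standard Gaussian pair with correlation $3/4$. So $\inf_kv_k>0$. The triangle inequality and (F6) give
$$\sqrt{v_k}\le2\sqrt{\mathcal E(f)}+\sqrt2\,|a|\sigma_k(W),$$
which proves (i) for small $\varepsilon_0$.

(ii) Let $O$ rotate the $(x_1,x_2)$-plane by $\pi/(2p)$, so that $h_p(O^{\pm1}x)=-h_p(x)$. Put $\mathcal Df(x)=2f(x)-f(Ox)-f(O^{-1}x)$. The event $h_p(x)\ge1$ has probability at least $e^{-2}/3$. Except with probability $12\varepsilon_0$, the function $\bar f$ is within $1/2$ of $\bar h_p$ at all three points. When both events hold, $\mathcal Df(x)\ge2$. So $\mathbb E|\mathcal Df|\ge c$ for small $\varepsilon_0$.

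Along a circle of rotation, a unit neuron has the form $(\alpha\cos(t-t_0)+\alpha')_+$ with $0\le\alpha\le\varrho$. Its second derivative is a measure of total variation at most $6\varrho$. Its second difference is, up to sign, the convolution of this measure with a triangular kernel of area $(\pi/2p)^2$. Summing over neurons gives
$$\mathbb E|\mathcal Df|\le Cp^{-2}\sum_j|a_j||w_j|\le Cp^{-2}|a|\,\|W\|_F .\qquad\blacksquare$$

### D.2 Proof of Theorem 3

**(a)** We use Maurey's sampling argument [19]. Let $r=\lceil B^2/\varepsilon\rceil\le2B^2/\varepsilon$, and sample $r$ neurons from the measure representing $g$. Some realization $\tilde g$ has $\mathbb E(\tilde g-g)^2\le B^2/r\le\varepsilon$ and $|a|\|W\|_F\le B$. Hence $|a|\sigma_i(W)\le B/\sqrt i$ for $i\le r$, and the other singular values vanish.

Thus $\tilde g\in\mathcal F(A\sigma)$, where $A$ is the maximum of $B/(\sqrt k\,\sigma_k)$ over $k\le\min(r,d)$. For the maximizing $k$, (1) gives
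$$\mathrm{Cap}(A\sigma/\sqrt\varepsilon)\le\frac rk\,\mathrm{Cap}(\sigma/\sigma_k)\le dr\,\Pi(\sigma).$$
Also $\Pi(\sigma)\ge\log2$ and $\mathcal E(\tilde g)\le2\mathcal E(g)+2\varepsilon$. Theorem 1 now applies.

**(b) and (c).** Let $\delta<1/(2\kappa+3)$ and $k\le d/8$. Suppose that
$$M_k:=\mathrm{Cap}_\delta(\sigma/\sigma_k)\ge d^{1+2\delta}.$$
We claim that POET fails on the task generated by $g_k$ whenever $N\le cM_k$.

Apply Theorem 2 to $\tau=t\sigma/\sigma_k$, where $t\le1$ is a small constant. By (1) and regularity, $t^2M_k\le\mathrm{Cap}_\delta(\tau)\le Cd^{2\kappa+2}$. So its hypotheses hold for $N\le t^2M_k$. By Lemma 1, with probability at least $0.99$ some POET network has zero training loss and $|a|\le Ct/\sigma_k$. For every $\rho>0$, every solution then has $|\hat a|\sigma_k\le Ct<c_0$. Lemma 5(i) proves the claim.

We take $B=8\sqrt k$. It remains to choose $k$ so that $M_k/(dk)$ is large.

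For (b), let $\delta=\gamma/(4\kappa+10)$. If $\Pi(\sigma)<d^{\gamma/2}$, take $k=\lfloor d/8\rfloor$. Then $M_k\ge d(k-d^\delta)\log2$, which suffices.

Suppose instead that $\Pi(\sigma)\ge d^{\gamma/2}$. Take the maximizing index in $\Pi$, lowered to $\lfloor d/8\rfloor$ if it is larger. By regularity and (1), $\mathrm{Cap}(\sigma/\sigma_k)\ge cdk\,\Pi(\sigma)$. Each of the fewer than $d^\delta$ entries omitted from $\mathrm{Cap}_\delta$ is at most $Cd^{\kappa\delta}$ times the first retained entry. Therefore
$$M_k\ge c\,d^{-(2\kappa+2)\delta}\,dk\,\Pi(\sigma)\ge d^{1+2\delta},$$
and (b) follows.

For (c), take $\delta$ small in terms of $\beta$, and choose $k$ as follows.

| Exponent | $k$ | Lower bound on $M_k$ | Term of $\mathrm{Cap}_\delta$ used |
|---|---|---|---|
| $0\le\beta<1/2$ | $1$ | $cd^{2-2\beta}$ | second |
| $\beta=1/2$ | $\lceil\sqrt d\rceil$ | $cdk\log d$ | first |
| $1/2<\beta<1$ | $\lfloor d/8\rfloor$ | $cd^2$ | second |
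| $\beta=1$ | $\lfloor d/8\rfloor$ | $cd^2\log^2d$ | second |

In each row $M_k\ge d^{1+2\delta}$, and $M_k\ge cdk\,\Pi(\sigma)$ by (2). ∎

### D.3 Proof of Corollary 1

Apply Theorem 2 with $\delta=1/3$ and $\tau=t\sigma/\sigma_1$, where $t=c\sqrt v\le1$. This sequence is $2$-regular, and $\mathrm{Cap}_\delta(\tau)\asymp t^2d^2$. As in D.2, every solution has $|\hat a|\sigma_1\le Ct\le\sqrt v/2$. By (F6), its clipped output has standard deviation at most $\sqrt v/2$. The standard deviation of $f^*$ is at least $\sqrt v$, so the error is at least $v/4$. ∎

### D.4 Proof of Theorem 4

Let $d^{1+\delta}\le N_0\le d^{1/\delta}$. The constant sequence $\tau_i=2\sqrt{N_0}/d$ has $N_0\le\mathrm{Cap}_{\delta/2}(\tau)\le8N_0$. Draw $N\le N_0$ samples from a reducible task. By Theorem 2, with probability at least $0.99$ some network has zero loss and $|a|\|W\|_F\le C\sqrt{N_0/d}$. Rescale it so that $|a|=\|W\|_F$. Comparing penalties, every weight decay solution, for every $\rho>0$, satisfies
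$$\|\hat f\|_{\mathcal B}\le|\hat a|\,\|\hat W\|_F\le C\sqrt{N_0/d}.\tag{7}$$

**(a)** Take $N_0=N$. The event (7) intersects the event that weight decay succeeds. So there is a function $g$ with $\mathcal E(g)\le\varepsilon$ and $\|g\|_{\mathcal B}\le C\sqrt{N/d}$. Since $\Pi(\sigma)\le C$, Theorem 3(a) gives the claim.

**(b)** Take the task generated by $h_p$ with $p=\lceil d^{\beta/2}\rceil$. Use (7) with $\delta=1/4$ and $N_0=cd^{1+2\beta}$. For small $c$, its right side is below $c_0p^2$. By Lemma 5(ii), weight decay has error above $\varepsilon_0$.

For POET, put $B=8p^2$ and sample neurons as in D.2. They all lie in one plane, so the approximant has rank at most two and belongs to $\mathcal F(2B\sigma)$. For every $A>0$, comparison with integrals gives
$$\mathrm{Cap}(A\sigma)\le C\big(dA^{1/\beta}+A^2d^{2-2\beta}\big).$$
At $A=2B/\sqrt\varepsilon$, this is at most $Cd^2/\varepsilon$. By Theorem 1, $Cd^2/\varepsilon^2$ samples suffice for error $C\varepsilon$. ∎
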